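# MIN PFS on isotropic random data: the optimum, the recovery threshold and a barrier for stable algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

*MIN PFS asks for a partition of a linear system into the fewest subsystems that are feasible up to a tolerance $\varepsilon$. We study isotropic random instances with $p$ equations and $n\ge2$ parameters per submodel, where $\varepsilon\to0$ and $p/n=\varepsilon^{-\beta+o(1)}$ for a fixed $0<\beta<1$. Let $\mu=(n-\beta)/(1-\beta)$. On pure noise the optimum is asymptotic to $p/\lfloor\mu\rfloor$, provided that $n\to\infty$, or that $n$ is constant and $\mu$ is not an integer. For the hyperslab version of the problem we prove two further results. First, $\mu$ is a sharp threshold for estimation when each of the independent random submodels contributes the same number of points, between $n$ and $O(n)$. A constant factor above it, every minimum partition recovers almost all submodels to accuracy $\varepsilon^{1-o(1)}$. A constant factor below it, no estimator improves on a blind guess by a fixed power of $\varepsilon$. Second, when $n\to\infty$, algorithms that are stable under resampling of the data cannot asymptotically beat the trivial $p/n$ subsystems on noise. They miss the optimum by the factor $1/(1-\beta)$, which can be any constant. No complexity assumption is used.*

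## 1 Introduction

A piecewise linear model can fit any data set if it is allowed enough pieces. Amaldi and Mattavelli [2] therefore proposed to use as few pieces as possible, and formalized this as the problem MIN PFS. They proved that it is NP-hard to approximate within any factor below $3/2$, and designed a greedy heuristic. Their approach rests on three expectations about typical data. Spurious points should form feasible subsystems of only about $n$ equations. The smallest consistent model should be the true one. Finally, fast heuristics may do well on average despite worst-case hardness. We determine how far each expectation holds on isotropic random data, the third for a class of algorithms.

Later worst-case results do not address these questions. Maximum feasible subsystems are hard to approximate within $p^{1-\delta}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [4], and constant factors have recently been ruled out for covering points in the plane by lines [17]. Both results use specially constructed instances.

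The closest work on random data concerns chance alignments. Kendall and Kendall [10] count nearly collinear subsets of random points, and related estimates underlie significance tests in computer vision [3, 14]. Such estimates tell when one large feasible subsystem is unlikely. They do not tell whether almost all the points can be partitioned into large ones. Geometers have studied how to cover an entire sphere by zones [9], or a convex body by neighbourhoods of flats spanned by random points [18], whereas we must cover only the sample. There are also efficient algorithms for mixtures of linear regressions, see for instance [16]. We know of no earlier determination of the optimum of random MIN PFS, or of its recovery threshold with a growing number of submodels.

Section 2 defines the random models. Section 3 computes the optimum on pure noise, in both fixed and growing dimension. Section 4 shows that MIN PFS attains the recovery threshold and that no other formulation can lower it. Section 5 proves the lower bound for stable algorithms, including low-degree polynomials. Section 6 discusses the scope of the results.

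## 2 From MIN PFS to covering random points by hyperslabs

### 2.1 The problem and the random models

With a tolerance $\varepsilon$, a subsystem is feasible if some $x\in\mathbf R^n$ satisfies
$$|\langle a_i,x\rangle-b_i|\le\varepsilon \tag{1}$$
for all its equations. We mainly use the homogeneous version from [2, Section 2], in which errors are measured orthogonally. We work in $\mathbf R^N$ with $N=n+1$, so that a submodel still has $n$ free parameters. For a unit vector $x$, put
$$H(x,w)=\{a:|\langle a,x\rangle|\le w\},\qquad H(x)=H(x,\varepsilon).$$

> MIN PFS (hyperslab version): Given points $A=(a_1,\dots,a_p)$ in $\mathbf R^N$, cover them by a minimum number $\mathrm{opt}(A)$ of slabs $H(x)$.

A set of points is *feasible* if one slab contains it. Any $n$ points are feasible. Hence $\mathrm{opt}(A)\le\lceil p/n\rceil$, and changing $u$ points changes $\mathrm{opt}(A)$ by at most $\lceil u/n\rceil$.

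Let $\nu$ be the uniform distribution on the sphere of radius $\sqrt N$, so that coordinates have variance 1. Let $\sigma$ be the uniform distribution on the unit sphere.

* A *noise sample* consists of $p$ independent points with law $\nu$.
* A *planted sample* with $k$ classes of size $m$ has independent normals $x_1,\dots,x_k$ with law $\sigma$. Class $j$ consists of $m$ independent points drawn from $\nu$ conditioned on $H(x_j)$. The other $p-km$ points, if any, are noise. The points are listed in random order.

Throughout, $0<\beta<1$ is fixed, $\varepsilon\to0$, the integer $n\ge2$ may depend on $\varepsilon$ arbitrarily, and
$$p/n=\varepsilon^{-\beta+o(1)},\qquad \mu=\frac{n-\beta}{1-\beta},\qquad L=\ln(1/\varepsilon).$$
Note that $n(1-\beta/2)/(1-\beta)\le\mu\le n/(1-\beta)$. The letters $c,C$ denote positive constants, which may depend on fixed parameters. We write "whp" for "with probability tending to 1". The notation $U\lesssim V$ means $U\le e^{o(nL)}V$. It absorbs factors such as $C^n$ and $L^{O(n)}$.

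### 2.2 Geometric estimates

Let $d(x,y)=\min\{\|x-y\|,\|x+y\|\}$. We use the standard cap bounds
$$(ct)^n\le\sigma\{y:d(x,y)\le t\}\le(Ct)^n\qquad(0<t\le2). \tag{2}$$
For $u\le N-2$, the projection of $\nu$ on a $u$-dimensional subspace has density proportional to $(1-\|z\|^2/N)^{(N-u-2)/2}$. This density is at most $(2\pi)^{-u/2}$. For fixed $u$, it converges locally uniformly to the Gaussian density as $N\to\infty$.

For $0<w\le1$ we have
$$cw\le\nu(H(x,w))\le Cw,\qquad \nu(H(x,w)\cap H(y,w))\le\frac{Cw^2}{\max\{d(x,y),w\}}. \tag{3}$$
The first estimate follows from the density formula. For the second, write $\pm y=x\cos\phi+z\sin\phi$ with $z\perp x$ and $\sin\phi\ge d(x,y)/\sqrt2$. A point of both slabs satisfies $|\langle a,z\rangle|\le2w/\sin\phi$. Given $\langle a,x\rangle\in[-w,w]$, this has probability at most $Cw/\sin\phi$.

Put $q=\nu(H(x))$ and $r(x,y)=\nu(H(x)\cap H(y))/q^2$. Rotation invariance and (3) give
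$$\int r(x,y)\,d\sigma(y)=1,\qquad r(x,y)\le\frac{C}{\max\{d(x,y),\varepsilon\}}. \tag{4}$$

**Lemma 1** *If $H(y)$ contains a set $S$ of $s$ points of norm $\sqrt N$, then*
$$\sigma\{y':d(y,y')\le\varepsilon,\ S\subseteq H(y',2\varepsilon)\}\ge c^{s+n}\varepsilon^n .$$

PROOF Let $g$ be a centred Gaussian vector in $y^\perp$ with covariance $\varepsilon^2I/n$. Šidák's inequality [13] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So with probability at least $c^{s+n}$, we have $|\langle a,g\rangle|\le\varepsilon$ for all $a\in S$ and $|g_j|\le\varepsilon/\sqrt n$ for all $j$.

The density of $g$ is at most $(n/(2\pi\varepsilon^2))^{n/2}$. These vectors $g$ therefore fill a volume of at least $c^{s+n}(\varepsilon/\sqrt n)^n$. Each gives a vector $y'=(y+g)/\|y+g\|$ with the required properties. The map $g\mapsto y'$ is injective and has Jacobian at least $2^{-n}$ on this set. The unit sphere has area at most $(C/\sqrt n)^n$, and the bound follows. ∎

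## 3 Minimum partitions of pure noise

**Theorem 1** *Suppose that $n\to\infty$, or that $n$ is constant and $\mu$ is not an integer. Then whp a noise sample satisfies*
$$\mathrm{opt}(A)=(1+o(1))\,p/\lfloor\mu\rfloor .$$
*The same formula holds for system (1) when all entries of the $a_i$ and all $b_i$ are independent standard Gaussian variables.*

The lower bound is a first moment estimate. For the upper bound, we show that noise becomes a planted sample after $o(p)$ points are changed. Comparing random and planted instances is a known method [1], as is combining a second moment bound with concentration [5]. Here we plant one class at a time and add up the numbers of changed points.

### 3.1 Large feasible subsystems are rare

**Lemma 2** *For $n\le s=O(n)$, the expected number of feasible $s$-subsets of a noise sample is $\lesssim\varepsilon^{(1-\beta)(s-\mu)-\beta}$.*

PROOF For a given $s$-subset $S$, the expected measure of $\{y:S\subseteq H(y,2\varepsilon)\}$ is at most $(C\varepsilon)^s$. By Lemma 1, $S$ is feasible with probability $\lesssim\varepsilon^{s-n}$. There are at most $(ep/s)^s\lesssim\varepsilon^{-\beta s}$ subsets. Finally, $(1-\beta)s-n=(1-\beta)(s-\mu)-\beta$. ∎

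### 3.2 Small classes can be hidden in noise

**Proposition 1** *Fix $\delta>0$, and let $n\le m\le(1-\delta)\mu$ and $km\le p$. A planted sample with $k$ classes of size $m$ can be coupled with a noise sample so that they differ in $o(p)$ positions in expectation.*

PROOF We first plant one class among $p'$ points, where $p/L\le p'\le p$. Let $P$ be the resulting law, and put $\eta=m/p'=\varepsilon^{\beta+o(1)}$. The density of $P$ with respect to $\nu^{p'}$ is
$$Z=\mathbf E_{x,I}\prod_{i\in I}q^{-1}\mathbf 1[a_i\in H(x)],$$
where $I$ is a random $m$-subset. Thus $\int Z^2d\nu^{p'}=\mathbf E\,r(x,y)^{|I\cap I'|}$, where $(y,I')$ is an independent copy of $(x,I)$.

Replacing the hypergeometric variable $|I\cap I'|$ by a binomial variable with parameters $m,\eta$ can only increase the expectation of a convex function [7, Theorem 4]. With $\xi=r(x,y)-1$, Jensen's inequality now bounds the relative entropy:
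$$\mathrm{KL}(P\,\|\,\nu^{p'})\le\ln\mathbf E(1+\eta\xi)^m. \tag{5}$$
We claim that the right-hand side is $o(\eta m)$. By passing to subsequences, we may assume that $n$ is constant or tends to infinity. Fix $\omega>0$.

*Large values of $\xi$.* By (2) and (4), $\xi\le C/\varepsilon$ and $\Pr[\xi>t]\le(C/t)^n$. For $\xi\ge0$,
$$(1+\eta\xi)^m-1\le\eta m\,\xi(1+\eta\xi)^{m-1}.$$
The range $t<\xi\le2t$ contributes at most $2t(1+2\eta t)^{m-1}(C/t)^n$ to $\mathbf E[\xi(1+\eta\xi)^{m-1}]$.

Since $m=O(n)$ and $n\ge2$, there is a constant $C_1$ such that this contribution is at most $t(C_1/t)^n\le C_1^2/t$ for $C_1\le t\le1/\eta$. For $1/\eta<t\le C/\varepsilon$, it is
$$\lesssim\eta^{m-1}t^{m-n}\lesssim\varepsilon^{(1-\beta)(\mu-m)}\le\varepsilon^{(1-\beta)\delta n},$$
and there are $O(L)$ dyadic ranges of this kind. Hence, for a sufficiently large constant $T$,
$$\mathbf E[(1+\eta\xi)^m-1;\ \xi>T]\le(\omega+o(1))\eta m.$$

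*Small values of $\xi$.* If $n$ is constant, then $(1+\eta\xi)^m-1=\eta m\xi+O(\eta^2)$ for $\xi\le T$. Since $\mathbf E\xi=0$, we have $\mathbf E[\xi;\xi\le T]\le0$. These values therefore contribute at most $o(\eta m)$.

Suppose instead that $n\to\infty$. Convergence of the projected densities gives a constant $\zeta>0$ such that eventually $\xi\le\omega$ whenever $|\langle x,y\rangle|\le\zeta$. The other pairs have probability at most $2e^{-n\zeta^2/2}$. The values $\xi\le T$ thus contribute at most
$$e^{\omega\eta m}-1+2\eta mT\,e^{\eta mT-n\zeta^2/2}=e^{\omega\eta m}-1+o(\eta m).$$

In both cases, eventually $\mathbf E(1+\eta\xi)^m\le e^{3\omega\eta m}$. This proves the claim. It is uniform in $p'$, since the sequence $p'$ was arbitrary.

Marton's inequality [11] states that any law $P$ can be coupled with a product law $Q$ on $p'$ coordinates at expected Hamming distance at most $\sqrt{p'\,\mathrm{KL}(P\|Q)/2}$. Here this is $o(\sqrt{p'\eta m})=o(m)$.

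Now let $P_j$ be the law of a planted sample with $j$ classes. Condition on the positions and points of the first $j-1$ classes. The other $p'=p-(j-1)m$ points have law $\nu^{p'}$ under $P_{j-1}$ and law $P$ under $P_j$. So these two laws can be coupled at expected distance $o(m)$ as long as $p'\ge p/L$. All later classes together occupy fewer than $p/L$ positions. Composing the couplings gives expected distance $k\cdot o(m)+p/L=o(p)$. ∎

**Remark** When $n\to\infty$, Proposition 1 also holds if position $i$ uses the shifted slab $|\langle a,x\rangle-b_i|\le\varepsilon$, where the $b_i$ are prescribed and bounded by a constant. To see this, define $r_i$ from the shifted slabs and replace $r$ by $\max_i r_i$ in (5). The case $n\to\infty$ used only two properties: $r\le C/\max\{d,\varepsilon\}$, and $r\le1+\omega$ for nearly orthogonal normals. They hold uniformly for the $r_i$, by the bound on the projected densities and their local uniform convergence.

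### 3.3 Proof of Theorem 1

Fix a small $\delta>0$ and let $s=\lfloor(1+\delta)\mu\rfloor+1$. By Lemma 2, whp there are $o(p/n)$ feasible $s$-subsets, and they contain $o(p)$ points in total. In any partition, every other point lies in a part of size less than $s$. Hence
$$\mathrm{opt}(A)\ge(1-o(1))\,p/\lfloor(1+\delta)\mu\rfloor.$$
For the upper bound, apply Proposition 1 with $m=\lfloor(1-\delta)\mu\rfloor$ and $k=\lfloor p/m\rfloor$. Whp the $k$ planted slabs cover all but $o(p)$ points of the noise sample. The remaining points need $o(p/n)$ slabs. Letting $\delta\to0$ proves the first assertion.

For system (1), write $(a_i,b_i)=\lambda_iu_i$, where $u_i$ has law $\nu$. Whp all but $o(p)$ indices satisfy $1/L\le\lambda_i\le L$. Any $n$ equations are almost surely feasible, so these exceptions are negligible. If $x$ satisfies one of the other equations, then $u_i\in H(y,L\varepsilon)$, where $y$ is the unit vector along $(x,-1)$. Replacing $\varepsilon$ by $L\varepsilon$ does not change $\beta$, so the lower bound carries over.

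For constant $n$, cover the $u_i$ as above with tolerance $\varepsilon/L^2$. The planted normals are uniform, so whp all but $o(k)$ of them have $|y_N|\ge1/L$. Rescaling such a normal to the form $(x,-1)$ gives residuals at most $\varepsilon$ on its nonexceptional equations. Only $o(p)$ equations remain.

For $n\to\infty$, fix $\omega>0$ and condition on the $b_i$ and the norms $\|a_i\|$. For a large constant $B$, whp all but $\omega p$ equations satisfy $|b_i|\le B$ and $1/2\le\|a_i\|/\sqrt n\le2$. Rescale their rows to norm $\sqrt n$, and apply the Remark in $\mathbf R^n$ with tolerance $\varepsilon/2$. This gives $(1+o(1))p/\mu$ subsystems. The other equations need at most $\lceil\omega p/n\rceil$ more, and $\omega$ is arbitrary. ∎

For constant $n$, we have $\lfloor\mu\rfloor=n$ exactly when $\beta<1/n$. For larger $\beta$, almost all spurious points can be grouped into feasible subsystems of more than $n$ equations, apart from the boundary cases excluded in the theorem.

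**Example 1** Let $n=2$, the number of parameters in line detection, and let $\varepsilon=p^{-\kappa}$ with $\kappa>1$. Then $\mu=2+1/(\kappa-1)$. The optimum on noise is asymptotic to $p/2$ for $\kappa>2$, to $p/3$ for $3/2<\kappa<2$, to $p/4$ for $4/3<\kappa<3/2$, and so on. In [2, Section 5.2.1], the tolerance is selected by looking for a drop followed by a plateau. This shape alone is not evidence of structure, since pure noise produces a whole staircase.

## 4 The threshold for piecewise linear model estimation

In this section the data form a planted sample with $p=km$ and $n\le m=O(n)$. Thus $k=\varepsilon^{-\beta+o(1)}$. By (2), one can choose $k$ vectors without seeing the data so that every normal is within $Ck^{-1/n}$ of one of them. This is the accuracy of a blind guess.

**Theorem 2** *Fix $\delta,\gamma>0$.*

*(a) If $m\ge(1+\delta)\mu$, then whp every cover by at most $k$ slabs has a normal within distance $\varepsilon^{1-\gamma}$ of $x_j$ for all but $o(k)$ indices $j$. Moreover, $\mathrm{opt}(A)=(1-o(1))k$ whp.*

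*(b) If $m\le(1-\delta)\mu$, then for every estimator that returns $k$ unit vectors, the expected number of $x_j$ within distance $\varepsilon^\gamma k^{-1/n}$ of a returned vector is $o(k)$.*

In case (b), Proposition 1 also shows that the optimum is asymptotically the same as on noise. For $n\to\infty$ it is $(m/\mu+o(1))k$, so the smallest model has too few pieces. Transitions of this all-or-nothing kind are known in sparse regression [12], where the negative side also rests on second moment estimates.

Put $\rho_0=k^{-1/n}/L$. Call a true normal *crowded* if another lies within distance $\rho_0$. By (2), this has probability at most $(C/L)^n=o(1)$. For a finite set $X$ of unit vectors, let $d_X(y)$ be the distance from $y$ to $X$.

**Lemma 3** *Let $X$ consist of at most $k$ unit vectors at mutual distances greater than $\rho_0$. For any $y$, the sum of $1/d(x,y)$ over all $x\in X$ except one nearest to $y$ is $O(kL^2)$.*

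PROOF All distances in the sum are at least $\rho_0/2$. By (2) and a packing argument, the number of vectors within distance $t\ge\rho_0/2$ of $y$ is at most $k\min\{1,(CLt)^n\}\le CkLt$. Each of the $O(L)$ dyadic ranges of distances thus contributes $O(kL)$. ∎

### 4.1 Recovery by minimum partitions

PROOF OF THEOREM 2(a) Fix $0<\omega<1$. Decreasing $\gamma$ strengthens the conclusion, so assume $\gamma<(1-\beta)\omega/2$. Put $\rho=\varepsilon^{1-\gamma}$, which is $o(\rho_0)$.

Discard the crowded normals and their classes, which whp contain $o(p)$ points. Condition on the normals, and let $X$ be the set of those that remain. By (3), a point of class $j$ lies in $H(y,2\varepsilon)$ with probability at most $C\varepsilon/d(x_j,y)$. We shall also use the following bound. If independent events have probabilities summing to $\lambda$, the expected number of $s$-subsets of them that all occur is at most $(e\lambda/s)^s$.

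First let $s_1=\lceil(1+\delta/2)\mu\rceil$. Consider the $s_1$-subsets contained in some $H(y)$ with $d_X(y)>\rho$. By Lemmas 1 and 3, their expected number is
$$\lesssim\varepsilon^{-n}\int_{d_X(y)>\rho/2}\Big(k\varepsilon+\frac{\varepsilon}{d_X(y)}\Big)^{s_1}d\sigma(y)\ \lesssim\ k\,\varepsilon^{(1-\beta)(s_1-\mu)}+k\,\varepsilon^{\gamma(s_1-n)}.$$
Here we used $\sigma\{d_X\le t\}\le k(Ct)^n$. Both exponents are at least a constant times $n$, so the expectation is $o(k)$.

Next let $s_2=\lceil\omega m\rceil$. Consider the $s_2$-subsets that, for some $x_j\in X$, avoid class $j$ and lie in a slab $H(y)$ with $d(y,x_j)\le\rho$. The same lemmas bound their expected number by
$$\lesssim k(\rho/\varepsilon)^n(k\varepsilon)^{s_2}\lesssim k\,\varepsilon^{((1-\beta)\omega-\gamma)n},$$
which is again $o(k)$. Discard the points of all subsets of either kind. Whp this removes only $o(p)$ further points.

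Now take any cover by at most $k$ slabs. Let $h$ members of $X$ be within $\rho$ of one of its normals. Each normal is that close to at most one member, so at most $k-h$ normals have $d_X(y)>\rho$. Counting the points that remain gives
$$km-o(p)\le hm+(k-h)(s_1-1)+k(s_2-1).$$
Since $m-(s_1-1)\ge\delta m/(2+2\delta)$ and $s_2-1\le\omega m$, we obtain
$$k-h\le(\omega+o(1))\,k\,(2+2\delta)/\delta.$$
As $\omega$ is arbitrary, the first assertion follows. The second follows because the cover has at least $h$ slabs. ∎

### 4.2 A lower bound for every estimator

PROOF OF THEOREM 2(b) Put $\rho=\varepsilon^\gamma k^{-1/n}$, which is $o(\rho_0)$. Let $X=(x_j)$ be the true normals. Given $A$, draw $X'=(x'_l)$ independently from the posterior distribution. Let $M$ count the $j$ with $d_{X'}(x_j)\le2\rho$.

We first show that it suffices to prove $\mathbf EM=o(k)$. Fix $\omega>0$. Call a returned vector $y$ *weak* if $\Pr[d_X(y)\le\rho\mid A]<\omega$. Each vector is within $\rho$ of at most one uncrowded normal, so weak vectors locate at most $\omega k$ uncrowded normals in expectation. If $x_j$ is located by a vector that is not weak, then $j$ is counted by $M$ with conditional probability at least $\omega$. The expected number of located normals is therefore at most $o(k)+\omega k+\mathbf EM/\omega$.

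Call $X'$ *regular* if each of its vectors has at most $L$ others within distance $\rho_0$. Since $X'$ has law $\sigma^k$, regularity fails with probability at most $k(C/L)^L=o(1)$. Fix $\omega'>0$, and let $\mathcal B$ be the event that $X'$ is regular and $M\ge\omega'k$. It remains to prove $\Pr[\mathcal B]\to0$.

Let $\Lambda_X$ be the density of $A$ given $X$ with respect to $\nu^p$, and let $Z=\int\Lambda_X\,d\sigma^k$. The triple $(X,X',A)$ has density $\Lambda_X\Lambda_{X'}/Z$. Under the planted law, $\Pr[Z<e^{-p}]\le e^{-p}$. Hence
$$\Pr[\mathcal B]\le e^{-p}+e^p\iint_{\mathcal B}\Big(\int\Lambda_X\Lambda_{X'}\,d\nu^p\Big)d\sigma^k\,d\sigma^k. \tag{6}$$

The inner integral equals $\mathbf E\prod_i r(x_{\tau(i)},x'_{\tau'(i)})$, where $\tau,\tau'$ are independent uniform assignments with $m$ points in each class. An unrestricted uniform assignment has these class sizes with probability $p!/(m!^kk^p)\ge e^{-p}$. The inner integral is thus at most
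$$e^p\prod_{j=1}^kW(x_j),\qquad\text{where}\quad W(x)=\Big(\frac1k\sum_l r(x,x'_l)\Big)^m.$$

Greedy colouring splits a regular $X'$ into at most $L+1$ sets to which Lemma 3 applies. By (4),
$$W(x)\lesssim1+\big(k\max\{d_{X'}(x),\varepsilon\}\big)^{-m}.$$
By (2) and $m\ge n$, the last term has integral
$$\lesssim k^{1-m}\varepsilon^{n-m}\lesssim\varepsilon^{(1-\beta)(\mu-m)}.$$
Also $\sigma\{d_{X'}\le2\rho\}\lesssim\varepsilon^{\gamma n}$. With $\kappa=\min\{\gamma,(1-\beta)\delta\}$, it follows that
$$\int W\,d\sigma\lesssim1,\qquad\int_{d_{X'}\le2\rho}W\,d\sigma\lesssim\varepsilon^{\kappa n}.$$
Sum over the at most $2^k$ possible sets of indices counted by $M$, and recall that $p=O(kn)$. The second term of (6) is then at most $\exp(-\kappa\omega'knL+o(knL))$, which tends to 0. ∎

## 5 A barrier for stable algorithms

We return to noise samples and assume $n\to\infty$. The optimum is then $(1-\beta+o(1))p/n$. To beat $p/n$ by a constant factor, an algorithm must find slabs with at least $(1+\delta)n$ points for some fixed $0<\delta<1$. We call the normal of such a slab *rich*. Finding one is the extraction step of the greedy strategy in [2].

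Let $A'$ be obtained from $A$ by resampling each point independently with probability $\theta$. Algorithms below are arbitrary measurable maps. A randomized algorithm uses the same random seed on $A$ and $A'$.

### 5.1 Extraction of one feasible subsystem

**Theorem 3** *Let $n\to\infty$. There is $c=c(\beta,\delta)>0$ such that, for sufficiently small $\varepsilon$, every map $y(\cdot)$ to unit vectors and every $\theta\in[1/n,1]$ satisfy*
$$\Pr\big[y(A)\text{ is rich for }A,\ \ y(A')\text{ is rich for }A',\ \ d(y(A),y(A'))\le\varepsilon^\beta\big]\le e^{-c\theta n}.$$

The proof is an overlap gap argument in the sense of Gamarnik and Sudan [6]. Selecting solutions along a resampling path follows Wein [15]. Bounding from below the probability that the whole path succeeds follows Huang and Sellke [8].

PROOF Let $\pi$ be the probability in the statement, and set
$$\rho=\varepsilon^\beta,\quad m=\lceil(1+\delta)n\rceil,\quad T=\Big\lceil\frac4{(1-\beta)\delta}\Big\rceil,\quad \ell=2\lceil L/\theta\rceil,\quad J=T\ell.$$
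Repeated resampling gives a stationary reversible chain $A_0,\dots,A_J$. Let $\mathcal G$ be the event that every consecutive pair satisfies the event in the statement. That event is symmetric in the pair, so restricting the transition operator to it gives a self-adjoint operator $Q$. Since $J$ is even, the spectral theorem and Jensen's inequality yield
$$\Pr[\mathcal G]=\langle1,Q^J1\rangle\ge\langle1,Q1\rangle^J=\pi^J. \tag{7}$$

A position escapes resampling for $\ell$ steps with probability at most $\varepsilon^2$. So, except with probability $\lesssim\varepsilon^{\delta n/2}$, fewer than $\delta n/2$ positions escape in every interval of $\ell$ steps. Fix a resampling pattern with this property. The distinct points drawn along the path are independent with law $\nu$.

Call a tuple $(y_0,\dots,y_T)$ of unit vectors *linked* if there are times $t_i$ and sets $S_i$ of $m$ points of $A_{t_i}$ such that $S_i\subseteq H(y_i,2\varepsilon)$ and the following holds. For each $i\ge1$, the distance from $y_i$ to $V_i=\mathrm{span}(y_0,\dots,y_{i-1})$ is at most $3\rho$, and either

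* (I) this distance is at least $\rho/2$, or
* (II) it is smaller, and at most $\delta n/2$ points of $S_i$ belong to earlier sets $S_j$.

*On $\mathcal G$, many tuples are linked.* Start with $t_0=0$. Whenever $t_i$ has been chosen, take $m$ points $S_i$ in the slab of $y(A_{t_i})$, and take any $y_i$ in the set supplied by Lemma 1. Let $t_{i+1}$ be the first time in $(t_i,t_i+\ell]$ at which the output is at distance at least $\rho$ from $V_{i+1}$. If there is no such time, put $t_{i+1}=t_i+\ell$.

The output starts within $\varepsilon$ of $V_{i+1}$ and moves by at most $\rho$ per step. At time $t_{i+1}$ its distance is therefore at most $2\rho$. If the distance has reached $\rho$, then $y_{i+1}$ satisfies (I). Otherwise $\ell$ steps have elapsed, so it satisfies (I) or (II). By Lemma 1 and Fubini's theorem, the linked tuples have measure at least
$$(c^{m+n}\varepsilon^n)^{T+1}. \tag{8}$$

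*On average, few tuples are linked.* There are at most $(J+1)^{T+1}\lesssim1$ choices of times. Given the earlier vectors, the possible $y_i$ have measure at most $(C/\rho)^T(C\rho)^n\lesssim\varepsilon^{\beta n}$. This follows by taking a $\rho$-net of the unit sphere of $V_i$ and using $n\to\infty$.

Fix the vectors, the times and the indices of the points in each $S_i$. For a given point, retain the constraint from its first use and those from its later uses at steps of type (I). The corresponding normals have Gram–Schmidt lengths at least $1,\rho/2,\dots,\rho/2$. By the bound on projected densities, the probability of these constraints is at most a product. It has a factor $C\varepsilon$ for the first use and a factor $C\varepsilon/\rho$ for each retained later use.

At a step with $u$ previously used points, those points can be chosen in at most $2^{Tm}$ ways. The new points can be chosen in at most $\binom p{m-u}\le e^n(p/n)^{m-u}$ ways. Thus, up to factors absorbed by $\lesssim$, each new point contributes $\varepsilon^{1-\beta}$. At a step of type (I), so does each old point. Every step $i\ge1$ therefore contributes $\lesssim\varepsilon^{(1-\beta)(1+\delta/2)n}$, and step 0 contributes $\lesssim1$. The expected measure of the linked tuples is
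$$\lesssim\big(\varepsilon^{\beta n}\,\varepsilon^{(1-\beta)(1+\delta/2)n}\big)^T\le\varepsilon^{(T+2)n}.$$

Compare this with (8) by Markov's inequality, and add the probability of an exceptional pattern. Eventually $\Pr[\mathcal G]\le\varepsilon^{\delta n/4}$. Since $J\le4TL/\theta$, inequality (7) gives $\pi\le\exp(-\delta\theta n/(16T))$. ∎

### 5.2 Consequences for partitions

A vector-valued function has *degree at most $\Delta$* if it is a sum of square-integrable functions, each depending on at most $\Delta$ points. This includes all polynomials of degree $\Delta$ in the data.

**Corollary 1** *Let $n\to\infty$, fix $\pi_0>0$, and put $K=\lfloor(1-\delta)p/n\rfloor$.*

*(a) Suppose that an algorithm returns normals $y_1,\dots,y_K$ whose slabs cover a noise sample with probability at least $\pi_0$. There is a constant $C_0$ such that, for $\theta\ge C_0/n$, the expected number of $j$ with $d(y_j(A),y_j(A'))>\varepsilon^\beta$ is $\Omega(K)$.*

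*(b) Let $g_1,\dots,g_K$ have degree at most $\Delta$, with $\sum_j\mathbf E\|g_j\|^2=O(K)$. Suppose that, with probability at least $\pi_0$, all $\|g_j\|\ge1$ and the slabs $H(g_j/\|g_j\|)$ cover the sample. Then $\Delta=\Omega(n\varepsilon^{2\beta})$.*

PROOF By Lemma 2, whp no slab contains more than $2\mu$ points. Slabs that are not rich cover at most $(1-\delta^2)p$ points in total. So a cover contains $\Omega(K)$ rich normals.

Let $f_j$ indicate that $y_j$ is rich. The resampling operator has nonnegative eigenvalues $(1-\theta)^i$, so $\mathbf E f_j(A)f_j(A')\ge(\mathbf Ef_j)^2$. The average of these quantities over $j$ is bounded away from 0. Subtracting the bound of Theorem 3, with $C_0$ large, proves (a).

For (b), put $y_j=g_j/\|g_j\|$ and include the condition $\|g_j\|\ge1$ in $f_j$. Normalization does not increase distances between vectors of norm at least 1. The same argument therefore gives
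$$\sum_j\mathbf E\|g_j(A)-g_j(A')\|^2=\Omega(K\varepsilon^{2\beta}).$$
Functions of degree at most $\Delta$ involve only eigenvalues with $i\le\Delta$. The left-hand side is thus at most $2\theta\Delta\sum_j\mathbf E\|g_j\|^2$. Now take $\theta=C_0/n$. ∎

The value $p/n$ in (a) is sharp when $n\varepsilon^{2\beta}\to\infty$. Split the points into blocks of size at most $\lfloor(1-\delta)n\rfloor$. For each block, return the normalized projection of a fixed vector onto the orthogonal complement of the block. Suppose that $u$ points of the block are resampled. Both complements are then uniform subspaces of codimension $u$ in a common space of dimension at least $\delta n$. So the expected squared movement of the normal is $O(\theta/\delta)$, which is $o(\varepsilon^{2\beta})$ for $\theta=C_0/n$.

## 6 Concluding remarks

On the random data considered here, the number $\mu=(n-\beta)/(1-\beta)$ marks the limit of the MIN PFS approach. Noise can be partitioned into feasible subsystems of about this size. True submodels with more points are recovered by a minimum partition, and those with fewer cannot be located by any method. Stable algorithms do not reach the optimum on noise, because their threshold is $n$ points per subsystem.

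Theorems 2 and 3 concern the hyperslab version only. Theorem 3 is not a lower bound for all polynomial-time algorithms, and we have not shown that the thermal relaxation method of [2] is stable. It would be interesting to decide whether that method, with polynomially many cycles, can extract $(1+\delta)n$ equations from noise. The regime $\beta=1$ and the transitions between the plateaus of Example 1 also remain open.
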